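\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title[Approximation schemes for canonical processes]{Deterministic Approximation Schemes for Suprema of Symmetric Canonical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic algorithm that computes, within a factor $1\pm\eps$, the expected supremum of a canonical process with a finite index set and independent symmetric integrable coordinates. The laws are accessed through their quantiles and tail means. For fixed $\eps$ the running time is polynomial under a growth condition on the tail means, which holds for all log-concave tails and for Weibull tails of any fixed exponent. Without this condition the running time is quasi-polynomial. The proof uses a Sudakov--Fernique inequality for coordinatewise functions of Gaussian vectors, which makes dimension reduction available for non-Gaussian processes.
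\end{abstract}

\maketitle

\section{Introduction}

Let $Y_1,\dots,Y_d$ be independent, symmetric and integrable random variables, and let $T\subset\R^d$ be a set of $N$ points. The \emph{canonical process} over $T$ is the family $X_t=\sum_{i\le d}t_iY_i$, $t\in T$. We study the computation of
\[
S_Y(T)=\E\max_{t\in T}X_t .
\]

The order of this quantity is described by majorizing measure theorems; see \cite{talbook}. The Gaussian case is due to Fernique and Talagrand \cite{tal87}. Talagrand \cite{tal94} and Lata{\l}a \cite{latala97} treated log-concave tails under a doubling assumption, the $\Delta_2$-condition. Bednorz and Lata{\l}a \cite{bl} settled the Bernoulli case, and Hu, Wang and Wu \cite{hww1,hww2} recently removed the $\Delta_2$-condition. Heavier tails behave differently. For Weibull variables of exponent less than one, Sudakov minoration fails \cite{lt} and so does the convex hull bound \cite{hw}, although Bogucki \cite{bogucki} found a two-sided estimate involving a random permutation.

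Ding, Lee and Peres \cite{dlp} turned the Gaussian theorem into a deterministic polynomial-time algorithm that approximates $S_Y(T)$ within a constant factor; another such algorithm is given in \cite{bdos}. Hu, Ulyanov and Wang \cite{huw} extended this to regular log-concave tails by means of separation trees (see also \cite{hww3}), and their paper is our starting point. These algorithms inherit the constant factor lost in the majorizing measure theorem. For Gaussian variables, Meka \cite{meka} answered a question of Lee and Ding by reaching the factor $1\pm\eps$ in polynomial time for each fixed $\eps$. For Bernoulli variables, the pseudorandom generator of \cite{ost} leads to quasi-polynomial time. We know of no published polynomial-time scheme for a non-Gaussian law.

The purpose of this paper is to give such a scheme for all log-concave tails and for a class of heavy tails. Define
\[
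U_i(x)=-\log\Pp\{|Y_i|\ge x\},\qquad Q_i(r)=\sup\{x\ge0:U_i(x)\le r\}.
\]
If $\mathcal E$ is a standard exponential variable, then $Q_i(\mathcal E)$ has the law of $|Y_i|$. The \emph{tail mean}
\[
\bar Q_i(r)=\E\,Q_i(r+\mathcal E)
\]
is the average of the largest fraction $e^{-r}$ of the values of $|Y_i|$. Our regularity condition, with a parameter $\alpha\ge1$, is
\begin{equation}\label{reg}
\bar Q_i(\lambda r)\le\lambda^{\alpha}\,\bar Q_i(r)\qquad\text{for all } i\le d,\ r>0,\ \lambda\ge1 .
\end{equation}

We use the following input model throughout. The points of $T$ are rational, and running times are stated up to a factor polynomial in their bit length. As coordinates can be rescaled, we assume $1\le\E|Y_i|\le2$. The laws are given by a subroutine which, for a rational $r\ge0$ and an integer $k\ge1$, returns $Q_i(r)$ and $\bar Q_i(r)$ within $1/k$, in time polynomial in $k$ and the length of $r$. The letter $C$ denotes universal constants.

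\begin{theorem}\label{main}
Suppose that the independent symmetric integrable variables $Y_i$ satisfy \eqref{reg}. There is a deterministic algorithm which, given $T$, $\alpha$ and $\eps\in(0,1/2)$, computes a number $V$ with
\[
(1-\eps)S_Y(T)\le V\le(1+\eps)S_Y(T)
\]
in time $(2Nd)^{(\alpha/\eps)^C}$.
\end{theorem}

Every law with log-concave tails satisfies \eqref{reg} with $\alpha=1$. Thus Theorem~\ref{main} replaces the constant factor of \cite{huw} by $1\pm\eps$ and dispenses with the regularity assumptions made there. The Weibull tail $\exp(-x^\rho)$ satisfies \eqref{reg} with $\alpha=\max\{1,1/\rho\}$ for every $\rho>0$. Since the exponent in the running time is polynomial in $\alpha$, we also obtain a result without any condition on the tails.

\begin{theorem}\label{all}
For arbitrary independent symmetric integrable variables $Y_i$ and $\eps\in(0,1/2)$, the same approximation can be computed deterministically in time $(2Nd)^{(\log(2d)/\eps)^C}$.
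\end{theorem}

Meka's algorithm maps $T$ into dimension $O(\eps^{-2}\log N)$ by the Johnson--Lindenstrauss lemma, invokes the Sudakov--Fernique inequality, and integrates in the smaller space. We keep this general plan, but the index set can no longer be moved. For example, the coordinate vectors and the normalized rows of a Hadamard matrix form isometric sets, while for symmetric exponential variables their expected suprema have orders $\log d$ and $\sqrt{\log d}$.

We therefore leave $T$ in place and reduce the dimension of the randomness. Write $Y_i$ as a function of a Gaussian variable $g_i$, and replace $g_i$ by $\ip{w_i}{u}$, where $u$ is Gaussian in dimension $m=O_{\alpha,\eps}(\log(Nd))$. Three steps make this work. First, we prove a comparison principle in which the coordinate functions follow the heat equation while the covariance is interpolated. The terms caused by their curvature then cancel exactly. Secondly, we prove a Johnson--Lindenstrauss estimate for the vectors that appear in this principle, which depend on the matrix with rows $w_i$. Thirdly, we round $u$ to a lattice. This reduces both the final integral and the search for the matrix to sums of $e^{O_{\alpha,\eps}(m)}$ terms. No majorizing measure theorem is used.

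Section 2 contains the truncation and smoothing of the laws and the construction of the lattice. Section 3 proves the comparison principle and introduces the condition that the matrix must satisfy. Theorem~\ref{main} is proved in Section 4. Section 5 verifies \eqref{reg} in examples, and Section 6 gives Theorem~\ref{all} and an application to random matrices.

\section{Preliminaries}

We write $|x|$ for the Euclidean norm, $x\circ y$ for the coordinatewise product, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The variable $g$ is standard Gaussian, and $G_k$ is a standard Gaussian vector in $\R^k$. The density of $N(0,bI)$, in the dimension given by the context, is $\gamma_b$, and $\gamma=\gamma_1$. The heat semigroup on the line is $P_b\chi(x)=\E\chi(x+\sqrt b\,g)$. A family $\chi=(\chi_i)_{i\le d}$ of functions acts on vectors by $\chi(y)=(\chi_i(y_i))_{i\le d}$.

It suffices to achieve an error $C\eps S_Y(T)$, and we may assume that $\eps$ is below a small universal constant. Put
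\[
L=\lceil\log(4d/\eps)\rceil,\qquad M=2e^L,\qquad f(y)=\max_{t\in T}\ip ty .
\]
The case $N=1$ is trivial. For $N\ge2$, after a translation and a dilation,
\begin{equation}\label{norm}
0\in T,\qquad\max_{t\in T}\max_{i\le d}|t_i|=1 .
\end{equation}
Then $f$ is nonnegative, sublinear and $1$-Lipschitz for the $\ell^1$ norm. Moreover, $S_Y(T)\ge\max_t\E|X_t|/2\ge1/2$, so additive errors of order $\eps$ are allowed. Rounding all coordinates of the points of $T$ towards zero to multiples of $4^{-L}$ preserves \eqref{norm} and changes $S_Y(T)$ by at most $2d\,4^{-L}\le\eps$. We assume that this has been done.

Since $\bar Q_i(r)=e^r\int_r^\infty Q_i(x)e^{-x}dx$, the function $\log\bar Q_i$ is locally Lipschitz, and
\begin{equation}\label{logder}
(\log\bar Q_i)'=1-Q_i/\bar Q_i\in[0,1]\quad\text{almost everywhere.}
\end{equation}
Condition \eqref{reg} says that $r(\log\bar Q_i)'(r)\le\alpha$ almost everywhere.

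\subsection{Truncation and smoothing}

Represent $Y_i=\sigma_iQ_i(\mathcal E_i)$ with independent signs $\sigma_i$ and exponential variables $\mathcal E_i$. Let $Q_i^L(r)=Q_i(r)$ for $r<L$ and $Q_i^L(r)=\bar Q_i(L)$ for $r\ge L$, and put $Y_i^L=\sigma_iQ_i^L(\mathcal E_i)$. Then $|Y_i^L|\le M$, and the tail mean of $Y^L_i$ is $\bar Q_i(r\wedge L)$. In particular, truncation preserves \eqref{reg}.

\begin{lemma}\label{trunc}
Whether or not \eqref{reg} holds, $(1-\eps)S_Y(T)\le S_{Y^L}(T)\le S_Y(T)$.
\end{lemma}

\begin{proof}
Each $Y_i^L$ is a conditional expectation of $Y_i$, so the upper bound is Jensen's inequality. For the lower bound, replace the coordinates one at a time. At step $i$, let $y$ be the current random vector with its $i$th coordinate set to zero. It is symmetric, and $\E f(y)\le S_Y(T)$. For $z\ge0$,
\[
|f(y\pm ze_i)-zf(\pm e_i)|\le f(y)+f(-y).
\]
The variables $Y_i$ and $Y_i^L$ differ only on $\{\mathcal E_i\ge L\}$, and their absolute values have the same mean on this event. Hence the replacement changes the expectation by at most $4e^{-L}S_Y(T)\le\eps S_Y(T)/d$.
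\end{proof}

From here to the end of Section 4 we assume \eqref{reg}. For $x\ge0$ let $r(x)=-\log\Pp\{|g|>x\}$. The function $\psi_i(x)=\operatorname{sgn}(x)Q_i^L(r(|x|))$ is odd and nondecreasing, and $\psi_i(g)$ has the law of $Y_i^L$. With a large universal constant $C_0$, set
\[
\Lambda=\lceil C_0(\alpha/\eps)^3\rceil,\qquad\eta=\frac1{9\Lambda^2}.
\]
Let $\zeta$ have density $e^{-|x|}/2$ and be independent of $g$. For $b\ge0$ define
\[
\varphi_{i,b}(x)=\E\,\psi_i\bigl(x+\sqrt b\,g+\zeta/\Lambda\bigr),\qquad\varphi_b=(\varphi_{i,b})_{i\le d}.
\]
Thus $P_a\varphi_{i,b}=\varphi_{i,a+b}$ and $|\varphi_{i,b}|\le M$. The derivative $\varphi_{i,b}'$ is even. It is the convolution of $\Lambda e^{-\Lambda|x|}/2$ with a nonzero positive measure of mass at most $2M$, so
\begin{equation}\label{loglip}
0<\varphi_{i,b}'\le\Lambda M,\qquad\varphi_{i,b}'(x+h)\le e^{\Lambda|h|}\varphi_{i,b}'(x).
\end{equation}
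Put
\[
J_b=\E f\bigl(\varphi_b(\sqrt{1-b}\,G_d)\bigr).
\]

\begin{lemma}\label{smooth}
If $0\le b\le\Lambda^{-2}$, then $|J_b-S_Y(T)|\le C\eps S_Y(T)$.
\end{lemma}

\begin{proof}
Fix a coordinate and omit its index. For $x\ge0$ let
\[
\Psi(x)=\Pp\{g>x\},\qquad I(x)=\int_x^\infty\psi\gamma,\qquad A(x)=I(x)/\Psi(x)=\bar Q(r(x)\wedge L).
\]
We have $r(x)\ge x^2/2$ and $r'(x)=\gamma(x)/\Psi(x)\le1+x$. Apply \eqref{reg} and \eqref{logder} to $Y^L$. With $c=8\alpha$, we get $(\log A)'(x)\le(1+x)\min\{1,2\alpha/x^2\}\le c/(1+x)$, and
\begin{equation}\label{Areg}
1\le\frac{A(y')}{A(y)}\le\Bigl(\frac{1+y'}{1+y}\Bigr)^{c}\quad(0\le y\le y'),\qquad
1-\frac{2\alpha}{y^2}\le\frac{\psi(y)}{A(y)}\le1\quad\text{a.e.}
\end{equation}
For $\xi,y\ge0$ put $\omega_\xi(y)=\psi(y+\xi(1+y))-\psi(y-\xi(1+y))$, and let $\xi_0=\eps^2/(32\alpha)$. We claim that for every $x\ge0$,
\begin{equation}\label{omega}
\int_x^\infty\omega_\xi\gamma\le
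\begin{cases}
4e^{c\xi+c^2/2}I(x)&\text{for all }\xi,\\
C\eps I(x)&\text{for }\xi\le\xi_0 .
\end{cases}
\end{equation}
For $y\ge x$, \eqref{Areg} gives $\omega_\xi(y)\le2e^{c\xi}e^{c(y-x)}A(x)$. Given $g>x$, the variable $g-x$ is stochastically smaller than $|g|$, and $\E e^{c|g|}\le2e^{c^2/2}$. This proves the first bound.

Now let $\xi\le\xi_0$, $R=\sqrt{8\alpha/\eps}$ and $h=\xi(1+R)$, so that $h(1+R)\le\eps$. If $y>R$, then $y-\xi(1+y)\ge R/2$. By \eqref{Areg}, for almost every such $y$,
\[
\omega_\xi(y)\le\bigl((1+\xi)^c-(1-\eps)(1-\xi)^c\bigr)A(y)\le C\eps\psi(y).
\]
If $x<y\le R$, then $\omega_\xi(y)\le\mu([y-h,y+h])$, where $\mu=d\psi$. For such $y$ and $|z-y|\le h$,
\[
\gamma(y)\le2\gamma(y+h)\le4(1+R)\Psi(y+h)\le4(1+R)\Psi(x\vee|z|).
\]
By Fubini's theorem, the integral of $\omega_\xi\gamma$ over $(x,R]$ is at most
\[
8h(1+R)\int_\R\Psi(x\vee|z|)\,d\mu(z)=16h(1+R)I(x)\le16\eps I(x).
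\]
Here we used $\mu([-y,y])=2\psi(y)$ for almost every $y>0$. This proves \eqref{omega}.

Let $\chi(y)=\varphi_b(\sqrt{1-b}\,y)$, and take the random value $\xi=(1+|g|+|\zeta|)/\Lambda$. Monotonicity of $\psi$ gives $|\chi(y)-\psi(y)|\le\E\omega_\xi(y)$ for $y\ge0$. Since $\E e^{\Lambda\xi/2}\le C$, a large choice of $C_0$ yields
\[
\E\bigl[e^{c\xi+c^2/2}\mathbf 1_{\{\xi>\xi_0\}}\bigr]\le Ce^{32\alpha^2-\Lambda\xi_0/4}\le\eps .
\]
Consequently $|\int_x^\infty\chi\gamma-I(x)|\le C\eps I(x)$ for $x\ge0$. The same holds for $x<0$, as $\chi$ and $\psi$ are odd.

For variables of equal means, the convex order is equivalent to the ordering of the upper tail integrals of their quantile functions \cite[Section 3.A]{ss}. Both $\chi$ and $\psi$ are nondecreasing, so $\chi(g)$ lies between $(1-C\eps)\psi(g)$ and $(1+C\eps)\psi(g)$ in the convex order. Applying this to the convex function $f$ one coordinate at a time gives $|J_b-S_{Y^L}(T)|\le C\eps S_{Y^L}(T)$. Lemma~\ref{trunc} completes the proof.
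\end{proof}

\subsection{A lattice}

The next lemma uses Korobov's construction \cite{korobov}. Its conclusion is the smoothing property of Micciancio and Regev \cite{mr}, and the rounding kernel that follows it is familiar from lattice sampling \cite{peikert}.

\begin{lemma}\label{lattice}
For each $m\ge1$ there is a lattice $\Lat\subset\R^m$, of covolume $D$, such that
\begin{equation}\label{flat}
\Bigl|D\sum_{v\in\Lat}\Gamma(v)-1\Bigr|\le e^{-m}
\end{equation}
for every Gaussian density $\Gamma$ on $\R^m$ with any mean and with covariance at least $(\eta/2)I$. The set $\Lat_0=\{v\in\Lat:|v|\le3\sqrt m\}$ can be listed in time $\Lambda^{Cm}$.
\end{lemma}

\begin{proof}
A ball of radius $R\sqrt m$, $R\ge1$, contains at most $(CR)^m$ integer points. Let $\mathcal K=\{k\in\Z^m:0<|k|^2\le m\}$, and take a prime $q$ with $m|\mathcal K|<q\le2m|\mathcal K|$. For $k\in\mathcal K$, the polynomial $\sum_jk_ja^{j-1}$ is nonzero modulo $q$ and has fewer than $m$ roots. By trying all residues $a$, we find $z=(1,a,\dots,a^{m-1})$ with $\ip kz\not\equiv0\pmod q$ for all $k\in\mathcal K$.

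Put $\Lat=\sqrt\eta\,(\Z^m+\Z z/q)$, so that $D=\eta^{m/2}/q$. The dual lattice consists of the vectors $k/\sqrt\eta$ with $k\in\Z^m$ and $\ip kz\equiv0\pmod q$. By Poisson summation, the left side of \eqref{flat} is at most
\[
\sum_{k\in\Z^m,\,|k|^2>m}e^{-\pi^2|k|^2}\le e^{-(\pi^2-1)m}\Bigl(\sum_{j\in\Z}e^{-j^2}\Bigr)^m\le e^{-m}.
\]
Finally, $\Lat$ is a union of $q\le C^m$ translates of $\sqrt\eta\,\Z^m$. Each has at most $(C\Lambda)^m$ points in $\Lat_0$, which can be listed coordinate by coordinate.
\end{proof}

For $u\in\R^m$ and $v\in\Lat$ define
\[
K(u,v)=D\gamma_\eta(v-u),\qquad\nu_b(v)=D\gamma_{1-b}(v).
\]
By \eqref{flat}, $\sum_vK(u,v)\le2$.

\begin{lemma}\label{round}
Let $u,w\in\R^m$ with $|w|\le1$, let $y\in\R$, and let $\chi\ge0$ be a bounded Borel function. Then, for some $|\vartheta|\le e^{-m}$,
\begin{gather}
\sum_{v\in\Lat}K(u,v)\,P_\eta\chi(y+\ip wv)=(1+\vartheta)\,P_{\eta+\eta|w|^2}\chi(y+\ip wu),\label{r1}\\
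\sum_{v\in\Lat}K(u,v)\,e^{2\Lambda|\ip w{v-u}|}\le5,\label{r2}\\
\sum_{v\in\Lat\setminus\Lat_0}\nu_b(v)\le e^{-m}\qquad(0\le b\le1/2).\label{r3}
\end{gather}
\end{lemma}

\begin{proof}
For each $z\in\R$, the function $v\mapsto\gamma_\eta(v-u)\gamma_\eta(z-y-\ip wv)$ is a multiple of a Gaussian density with covariance $\eta(I+ww^{\top})^{-1}\ge(\eta/2)I$. Apply \eqref{flat} and integrate against $\chi(z)\,dz$ to get \eqref{r1}. Applying \eqref{flat} to the two functions $\gamma_\eta(v-u)e^{\pm2\Lambda\ip w{v-u}}$ bounds the sum in \eqref{r2} by $4e^{2\Lambda^2\eta}\le5$. In the same way, $\sum_v\nu_b(v)e^{|v|^2/4}\le2\cdot2^{m/2}$, which implies \eqref{r3}.
\end{proof}

\section{Embedding condition}

The following comparison is the main tool of the paper. Its proof starts from the interpolation used by Chatterjee \cite{chatterjee} for the Sudakov--Fernique inequality. We also move the coordinate functions by the heat equation, as in the martingale of Bass \cite{bass}.

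\begin{theorem}[Comparison principle]\label{compare}
Let $\chi=(\chi_i)_{i\le d}$ be bounded Borel functions, and let $b_0,b_1\in(0,1)$. Let $G^0,G^1$ be independent centered Gaussian vectors in $\R^d$ with covariances $\Sigma^0,\Sigma^1$, where all diagonal entries of $\Sigma^k$ equal $1-b_k$. For $\tau\in[0,1]$ and $s,t\in T$ put
\[
b_\tau=(1-\tau)b_0+\tau b_1,\quad G^\tau=\sqrt{1-\tau}\,G^0+\sqrt\tau\,G^1,\quad
x^\tau_{s,t}=(s-t)\circ(P_{b_\tau}\chi)'(G^\tau).
\]
Then
\[
\E f\bigl(P_{b_1}\chi(G^1)\bigr)\le\E f\bigl(P_{b_0}\chi(G^0)\bigr)+\sqrt{\Delta\log N},
\]
where
\[
\Delta=\int_0^1\E\max_{s,t\in T}\ip{(\Sigma^1-\Sigma^0)x^\tau_{s,t}}{x^\tau_{s,t}}\,d\tau\ge0 .
\]
\end{theorem}

\begin{proof}
For $\beta>0$ let $f_\beta(y)=\beta^{-1}\log\sum_te^{\beta\ip ty}$, so that $f\le f_\beta\le f+\beta^{-1}\log N$. If $(p_t(y))_{t\in T}$ are the probabilities proportional to $e^{\beta\ip ty}$, then
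\begin{equation}\label{hess}
\nabla^2f_\beta=\frac\beta2\sum_{s,t}p_sp_t\,(s-t)(s-t)^{\top}.
\end{equation}
Write $h_i=P_{b_\tau}\chi_i$ and $\Phi(\tau)=\E f_\beta(h(G^\tau))$. Each derivative of $h_i$ is bounded uniformly in $\tau$. Gaussian integration by parts gives, for $0<\tau<1$,
\begin{align*}
\Phi'(\tau)={}&\frac12\sum_{i,j}(\Sigma^1-\Sigma^0)_{ij}\,\E\bigl[h_i'h_j'\,\partial_{ij}f_\beta\bigr]\\
&+\sum_i\E\Bigl[\Bigl(\frac12(\Sigma^1-\Sigma^0)_{ii}\,h_i''+\partial_\tau h_i\Bigr)\partial_if_\beta\Bigr].
\end{align*}
Here derivatives of $h_i$ are evaluated at $G_i^\tau$, and those of $f_\beta$ at $h(G^\tau)$. We have $(\Sigma^1-\Sigma^0)_{ii}=b_0-b_1$ and $\partial_\tau h_i=\frac12(b_1-b_0)h_i''$, so the second sum vanishes. By \eqref{hess},
\[
\Phi'(\tau)=\frac\beta4\,\E\sum_{s,t}p_sp_t\,\ip{(\Sigma^1-\Sigma^0)x^\tau_{s,t}}{x^\tau_{s,t}}.
\]
The difference of the two expectations in the theorem is therefore at most $\beta^{-1}\log N+\beta\Delta/4$. Take the infimum over $\beta$.
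\end{proof}

We apply this with $\chi=\varphi_0$. Let $W$ be a $d\times m$ matrix whose rows $w_1,\dots,w_d$ are unit vectors, and define
\[
J_b(W)=\E f\bigl(\varphi_b(\sqrt{1-b}\,WG_m)\bigr),\qquad
B_W(x,y)=\sum_{i\ne j}\ip{w_i}{w_j}x_iy_j .
\]
Given $b_0,b_1$, let $g_1,\dots,g_d$ be standard Gaussian variables and let $u$ have law $N(0,(1-b_1)I_m)$, all independent. For $G^0=\sqrt{1-b_0}\,(g_i)_{i\le d}$ and $G^1=Wu$, the vectors of Theorem~\ref{compare} have coordinates
\begin{equation}\label{xdef}
(x_{s,t}^\tau)_i=(s_i-t_i)\,\varphi'_{i,b_\tau}\Bigl(\sqrt\tau\,\ip{w_i}u+\sqrt{(1-\tau)(1-b_0)}\,g_i\Bigr).
\end{equation}

\begin{definition}[Embedding condition]
The matrix $W$ satisfies the embedding condition if, for both $(b_0,b_1)=(3\eta,4\eta)$ and $(b_0,b_1)=(7\eta,6\eta)$,
\[
\Delta(W):=\sum_{s,t\in T}\int_0^1\E\Bigl(|B_W(x_{s,t}^\tau,x_{s,t}^\tau)|-\eta|x_{s,t}^\tau|^2\Bigr)_+d\tau\le\frac{\eps^2}{\log N}.
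\]
\end{definition}

\begin{proposition}\label{sandwich}
If $W$ satisfies the embedding condition, then
\[
J_{4\eta}(W)\le J_{3\eta}+\eps,\qquad J_{7\eta}\le J_{6\eta}(W)+\eps .
\]
\end{proposition}

\begin{proof}
We have $\ip{(\Sigma^1-\Sigma^0)x}x=(1-b_1)B_W(x,x)+(b_0-b_1)|x|^2$. For the first pair this is at most $|B_W(x,x)|-\eta|x|^2$, and Theorem~\ref{compare} applies. For the second pair its negative has the same bound. In that case we exchange the indices $0$ and $1$ in Theorem~\ref{compare}, which only replaces $\tau$ by $1-\tau$.
\end{proof}

The vectors \eqref{xdef} depend on $W$, and their coordinates can be much larger or smaller than their typical values. The next lemma is a Johnson--Lindenstrauss estimate that allows both features. It uses the method of mixtures for self-normalized sums \cite{dkl} and a standard decoupling.

\begin{lemma}\label{jl}
Let $2\le p\le m$, $\kappa\ge1$ and $\delta>0$. Let $(w_i,y_i,y_i')$, $i\le d$, be independent triples with the following properties.
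\begin{enumerate}
\item The vector $w_i$ is uniform on $\{\pm m^{-1/2}\}^m$, and $(-w_i,y_i,y_i')$ has the same law as $(w_i,y_i,y_i')$.
\item Each of the real variables $y_i,y_i'$ has the form $ae^{\xi}$, with its own constant $a$ and random variable $\xi$, where $\E e^{4|\xi|}\le e^\kappa$.
\item $|y|^2+|y'|^2+\delta\le e^p\delta$ almost surely.
\end{enumerate}
Then
\[
\Bigl\|\frac{B_W(y,y')}{|y|^2+|y'|^2+\delta}\Bigr\|_p\le C\kappa\sqrt{\frac pm}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\mathbf e\in\R^m$, and put $h=\sqrt m\ip{w_i}{\mathbf e}$ and $\kappa_1=200\kappa$. Since $h$ is a normalized sum of random signs, $\E e^{h^2/4}\le\sqrt2$. We first show that
\begin{equation}\label{mgf}
\E\exp(\lambda y_ih-\kappa_1\lambda^2y_i^2)\le1\qquad(\lambda\in\R).
\end{equation}
Write $y_i=ae^\xi$, $z=\lambda y_i$ and $\varrho=\min\{1,\kappa_1z^2\}$; we may assume $\lambda a\ne0$. By symmetry, the expectation equals $\E[\cosh(zh)e^{-\kappa_1z^2}]$. The inequalities $\cosh x\le1+x^2e^{|x|}$ and $|zh|\le\kappa_1z^2/2+h^2/(2\kappa_1)$ give
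\begin{equation}\label{cosh}
\cosh(zh)e^{-\kappa_1z^2}\le1-\frac\varrho2+\frac\varrho{\kappa_1}h^2e^{h^2/(2\kappa_1)} .
\end{equation}
The ratio of $\varrho$ to the constant $\min\{1,\kappa_1\lambda^2a^2\}$ lies between $e^{-2|\xi|}$ and $e^{2|\xi|}$. Hence $\|\varrho\|_2\le e^\kappa\E\varrho$. Let $\E_\varrho$ be expectation with density $\varrho/\E\varrho$. The Cauchy--Schwarz inequality gives $\E_\varrho e^{h^2/8}\le e^{2\kappa}$, and Jensen's inequality gives $\E_\varrho e^{h^2/(16\kappa)}\le e$. Thus
\[
\E_\varrho\bigl[h^2e^{h^2/(2\kappa_1)}\bigr]\le32\kappa\,\E_\varrho e^{h^2/(16\kappa)}\le\kappa_1/2 .
\]
Together with \eqref{cosh}, this proves \eqref{mgf}.

For $I\subset\{1,\dots,d\}$ let $F_I=\sum_{i\in I}y_iw_i$ and $R_I^2=\delta+\sum_{i\in I}y_i^2$. Define $F_I'$ and $R'_I$ in the same way from $y'$. Multiply \eqref{mgf} over $i\in I$, and integrate in $\lambda$ against the probability density proportional to $e^{-\kappa_1\delta\lambda^2}$. We obtain
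\[
\E\Bigl[\frac{\sqrt\delta}{R_I}\exp\Bigl(\frac{m\ip{F_I}{\mathbf e}^2}{4\kappa_1R_I^2}\Bigr)\Bigr]\le1,
\qquad\text{so}\qquad
\E\exp\Bigl(\frac{m\ip{F_I}{\mathbf e}^2}{4\kappa_1R_I^2}\Bigr)\le e^{p/2}.
\]
Summing over a $1/2$-net of the sphere gives $\E\exp(m|F_I|^2/(16\kappa_1R_I^2))\le5^me^{p/2}$. Therefore
\begin{equation}\label{two}
\Bigl\|\frac{\ip{F_I}{\mathbf e}}{R_I}\Bigr\|_p\le C\sqrt{\frac{\kappa p}m},\qquad
\Bigl\|\frac{|F_I|}{R_I}\Bigr\|_p\le C\sqrt\kappa,
\end{equation}
and the same bounds hold for $F'_I/R'_I$. Now $B_W(y,y')$ is four times the average of $\ip{F_I}{F'_{I^c}}$ over all subsets $I$, and $R_IR'_{I^c}\le|y|^2+|y'|^2+\delta$. For fixed $I$, condition on the triples outside $I$ and use the first bound in \eqref{two} in the direction of $F'_{I^c}$. Then use the second bound for $F'_{I^c}$. The triangle inequality in $L^p$ finishes the proof.
\end{proof}

\section{The proof of the main result}

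With large universal constants $C_1$ and $C_2$, set
\[
H=Nd\Lambda,\qquad p=2\lceil C_1\log H\rceil,\qquad m=\lceil C_2\Lambda^8\rceil\,p .
\]
We call a quantity \emph{negligible} if its absolute value is at most $H^C2^{-p}$, with $C$ independent of $C_1$. Note that $M\le H^C$ and $e^{-m}\le2^{-p}$. We choose $C_1$ so that each negligible error below is less than $\min\{\eps,\eps^2/\log N\}$.

Let $\Lat$ be the lattice of Lemma~\ref{lattice}. The algorithm finds a matrix $W$ that satisfies the embedding condition and evaluates
\begin{equation}\label{V}
V(W)=\sum_{v\in\Lat_0}\nu_{5\eta}(v)\,\max_{t\in T}\sum_{i\le d}t_i\,\varphi_{i,5\eta}(\ip{w_i}v).
\end{equation}
Its accuracy follows from the chain
\begin{equation}\label{chain}
J_{7\eta}-\eps\overset{(1)}{\le}J_{6\eta}(W)\overset{(2)}{\le}V(W)+\eps
\overset{(3)}{\le}J_{4\eta}(W)+2\eps\overset{(4)}{\le}J_{3\eta}+3\eps .
\end{equation}
Inequalities (1) and (4) are Proposition~\ref{sandwich}. Inequalities (2) and (3) hold for every matrix with unit rows, as we now show.

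\subsection{The proof of inequality (2)}

Apply \eqref{r1} with $w=w_i$ to the positive and negative parts of $\varphi_{i,4\eta}$. It shows that the vectors $\varphi_{6\eta}(Wu)$ and $\sum_vK(u,v)\varphi_{5\eta}(Wv)$ differ by at most $Me^{-m}$ in each coordinate. Since $f$ is sublinear,
\[
f(\varphi_{6\eta}(Wu))\le\sum_{v\in\Lat}K(u,v)f(\varphi_{5\eta}(Wv))+dMe^{-m}.
\]
Integrate against $\gamma_{1-6\eta}(u)\,du$, which turns $K(u,v)$ into $\nu_{5\eta}(v)$. By \eqref{r3}, the points outside $\Lat_0$ contribute at most $dMe^{-m}$. Thus $J_{6\eta}(W)\le V(W)+2dMe^{-m}$, and the error is negligible.

\subsection{The proof of inequality (3)}

The rows of $W$ are unit vectors, so $\varphi_{5\eta}(Wv)=\E\varphi_{4\eta}(W(v+\sqrt\eta\,G_m))$. Jensen's inequality and $f\ge0$ give
\[
V(W)\le\int_{\R^m}f(\varphi_{4\eta}(Wu))\,D\sum_{v\in\Lat}\gamma_{1-5\eta}(v)\gamma_\eta(u-v)\,du .
\]
As a function of $v$, the summand is $\gamma_{1-4\eta}(u)$ times a Gaussian density with covariance $\eta\frac{1-5\eta}{1-4\eta}I\ge(\eta/2)I$. By \eqref{flat},
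\[
V(W)\le(1+e^{-m})J_{4\eta}(W)\le J_{4\eta}(W)+dMe^{-m}.
\]

\subsection{The construction of the matrix}

We shall need numerical values of $\varphi_{i,b}(x)$ and $\varphi'_{i,b}(x)$ for $\eta\le b\le1$ and $|x|\le Cm$. Each is the integral of the monotone function $\psi_i$, bounded by $M$, against an explicit kernel with exponential decay and derivative at most $\Lambda^C$. Riemann sums and the subroutine for the laws give these values within $e^{-2m}$ in time $2^{Cm}$.

\begin{proposition}\label{construct}
A matrix $W\in\{\pm m^{-1/2}\}^{d\times m}$ satisfying the embedding condition can be found deterministically in time $\Lambda^{Cm}$.
\end{proposition}

\begin{proof}
We bound $\Delta(W)$ by a finite sum that is small on average over $W$ and whose conditional expectations can be computed exactly.

\emph{Step 1: rounding $u$ twice.} Fix one of the two pairs $(b_0,b_1)$, fix $s,t,\tau$, and write $x=x^\tau_{s,t}$. For $v\in\Lat$ define $\hat x(v)\in\R^d$ by
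\begin{equation}\label{xhat}
\hat x(v)_i=(s_i-t_i)\,\varphi'_{i,b_\tau-\tau\eta}\Bigl(\sqrt\tau\,\ip{w_i}v+\sqrt{(1-\tau)(1-b_0)}\,g_i\Bigr).
\end{equation}
Here $b_\tau-\tau\eta\ge2\eta$. Apply \eqref{r1} with $w=\sqrt\tau\,w_i$ and $\chi=\varphi'_{i,b_\tau-\tau\eta-\eta}$. Then
\begin{equation}\label{mean}
\sum_vK(u,v)\hat x(v)_i=(1+\vartheta_i)x_i,\qquad|\vartheta_i|\le e^{-m}.
\end{equation}
By \eqref{loglip} and Jensen's inequality, $\varphi'_{i,b_\tau}\ge e^{-\Lambda\sqrt\eta}\varphi'_{i,b_\tau-\tau\eta}$. Using \eqref{loglip} again, together with \eqref{r2},\begin{equation}\label{second}
\sum_vK(u,v)|\hat x(v)|^2\le5e^{2/3}|x|^2\le10|x|^2 .
\end{equation}

Put $\theta=\eta/40$ and
\[
e_W(y,y')=\bigl(|B_W(y,y')|-\theta|y|^2-\theta|y'|^2\bigr)_+ .
\]
On vectors with coordinates bounded by $4\Lambda M$, both $B_W$ and $e_W$ are bounded by $H^C$ and are $H^C$-Lipschitz. By \eqref{mean} and bilinearity, $B_W(x,x)$ differs negligibly from
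\[
\sum_{v,v'}K(u,v)K(u,v')B_W(\hat x(v),\hat x(v')).
\]
By \eqref{second}, the same weighted sum of $\theta|\hat x(v)|^2+\theta|\hat x(v')|^2$ is at most $\eta|x|^2$. Hence, up to a negligible error,
\[
\bigl(|B_W(x,x)|-\eta|x|^2\bigr)_+\le\sum_{v,v'}K(u,v)K(u,v')\,e_W(\hat x(v),\hat x(v')).
\]
On the right, $u$ occurs only in the weights. Integrating it out produces
\[
\pi(v,v')=\int\gamma_{1-b_1}(u)K(u,v)K(u,v')\,du,
\]
which is $D^2$ times an explicit Gaussian density on $\R^{2m}$. These weights are symmetric, and $\sum_{v'}\pi(v,v')\le2\nu_{b_1-\eta}(v)$. Their total mass is thus at most $4$, and by \eqref{r3} their mass outside $\Lat_0^2$ is at most $4e^{-m}$. Up to a negligible error, we have proved
\begin{equation}\label{step1}
\Delta(W)\le\sum_{s,t}\sum_{v,v'\in\Lat_0}\pi(v,v')\int_0^1\E\,e_W(\hat x(v),\hat x(v'))\,d\tau .
\end{equation}

\emph{Step 2: discretizing the scalar variables.} Let $n=2^{C_3m}$, with a large universal integer $C_3$. For $v\in\Lat_0$, define $y(v)$ by making three changes in \eqref{xhat}.
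\begin{itemize}
\item Replace $\tau$ by $\lfloor n\tau\rfloor/n$.
\item Cut the line into $2n$ intervals of equal Gaussian measure, and replace $g_i$ by the endpoint $\tilde g_i$ of its interval that is closest to zero.
\item Replace the value of $\varphi'$ by a multiple of $1/n$ within $e^{-m}/2$ of $\max\{\varphi',e^{-m}\}$. Use the same multiple for $(w_i,\tilde g_i)$ and $(-w_i,-\tilde g_i)$, which is possible since $\varphi'$ is even.
\end{itemize}
All possible values of the $y(v)_i$ can be tabulated in time $\Lambda^{Cm}$.

For $b\ge\eta$, the map $(x,b)\mapsto\varphi'_{i,b}(x)$ is $CM\eta^{-3/2}$-Lipschitz. If $|g_i|\le2\sqrt m$, then $|g_i-\tilde g_i|\le Ce^{2m}/n$. Therefore, outside an event of probability at most $de^{-2m}$, all coordinates of $y(v)-\hat x(v)$ are at most $Ce^{-m}$ in absolute value. Replacing $\hat x$ by $y$ in \eqref{step1} thus causes a negligible error.

Set
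\[
Z=\frac{B_W(y(v),y(v'))}{|y(v)|^2+|y(v')|^2+2^{-p}}.
\]
Considering the cases $|Z|\le\theta$ and $|Z|>\theta$, and recalling that $p$ is even, we see that
\[
e_W(y(v),y(v'))\le2^{-p}+H^C(Z/\theta)^p.
\]
Choose dyadic rationals $\tilde\pi$ with $\pi\le\tilde\pi\le2\pi$ on $\Lat_0^2$. As $\pi\ge e^{-Cm/\eta}$ there, $O(m/\eta)$ bits suffice for each. Define
\[
\Theta(W)=\sum_{(b_0,b_1)}\ \sum_{s,t}\ \sum_{v,v'\in\Lat_0}\frac{\tilde\pi(v,v')}n
\sum_{\tau\in\{0,\frac1n,\dots,\frac{n-1}n\}}\E_{\tilde g}(Z/\theta)^p .
\]
For both pairs $(b_0,b_1)$ and every $W$,
\begin{equation}\label{step2}
\Delta(W)\le H^C\bigl(\Theta(W)+2^{-p}\bigr).
\end{equation}

\emph{Step 3: a random matrix.} Let the rows be independent and uniform on $\{\pm m^{-1/2}\}^m$. For each term of $\Theta$, apply Lemma~\ref{jl} to $y=y(v)$ and $y'=y(v')$ with $\delta=2^{-p}$.

The $i$th triple depends only on $(w_i,\tilde g_i)$, so the triples are independent. The first hypothesis holds by the symmetry imposed in Step 2. For the second, $\max\{\varphi'_{i,b},e^{-m}\}$ satisfies the last inequality in \eqref{loglip}, and its rounding changes it by a factor of at most $2$. Hence $y(v)_i=ae^\xi$ with a constant $a$ and
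\[
|\xi|\le1+\Lambda\bigl(|\ip{w_i}v|+|g_i|\bigr).
\]
Since $|v|^2\le9m$, we have $\E e^{\lambda\ip{w_i}v}\le e^{9\lambda^2/2}$. We may therefore take $\kappa=90\Lambda^2$. The third hypothesis holds for large $C_1$, because $|y|^2+|y'|^2\le H^C$.

For large $C_2$ the lemma gives $\|Z\|_p\le C\Lambda^2\sqrt{p/m}\le\theta/2$. Consequently
\begin{equation}\label{step3}
\E_W\Theta(W)\le16N^22^{-p}.
\end{equation}

\emph{Step 4: fixing the rows.} We use the method of conditional expectations, which was applied to ordinary dimension reduction in \cite{eio}. Choose $w_1,\dots,w_d$ in turn. At each step take, among the $2^m$ candidates, one that minimizes the conditional expectation of $\Theta$. The final matrix has $\Theta(W)\le\E_W\Theta(W)$. It satisfies the embedding condition by \eqref{step2} and \eqref{step3}.

It remains to compute the conditional expectation of one term $Z^p$. Consider
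\[
F=\sqrt m\sum_iy_iw_i,\quad F'=\sqrt m\sum_iy_i'w_i,\quad
a_1=\sum_iy_iy_i',\quad a_2=\sum_i(y_i^2+y_i'^2).
\]
Then
\[
Z^p=\bigl(m^{-1}\ip F{F'}-a_1\bigr)^p\,(a_2+2^{-p})^{-p}.
\]
The numbers $y_i,y_i'$ are multiples of $4^{-L}/n$ bounded by $4\Lambda M$. Hence $(a_1,a_2)$, and each of its partial sums, lies in a grid of at most $2^{Cm}$ points. Given $(a_1,a_2)$, the variable $Z^p$ is a polynomial of degree at most $p$ in each of $F$ and $F'$. It is therefore enough to know the table
\[
\E\bigl[F^k(F')^{k'}\mathbf 1_{\{(a_1,a_2)=z\}}\bigr],
\]
where $z$ runs over the grid and $k,k'$ over the multi-indices of degree at most $p$. There are $\binom{m+p}p\le4^m$ such multi-indices, so the table has $2^{Cm}$ entries.

Also after some rows have been fixed, $(F,F',a_1,a_2)$ is a sum of $d$ independent vectors. Each is a tabulated function of at most $2^{m+1}n$ equally likely outcomes. Add these vectors one at a time, updating the table by the binomial formula. An update takes $2^{Cm}$ operations on rationals whose length is polynomial in $m$ and $d$. Since $\Theta$ has at most $\Lambda^{Cm}$ terms and $N,d\le2^m$, the total time is $\Lambda^{Cm}$.
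\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Construct $\Lat_0$ by Lemma~\ref{lattice} and $W$ by Proposition~\ref{construct}, and evaluate \eqref{V} within $\eps$. As $7\eta\le\Lambda^{-2}$, Lemma~\ref{smooth} applies to both ends of \eqref{chain}. Since $S_Y(T)\ge1/2$, the output differs from $S_Y(T)$ by at most $C\eps S_Y(T)$. The running time is
\[
\Lambda^{Cm}\le\exp\bigl(C\Lambda^8\log\Lambda\cdot\log(Nd\Lambda)\bigr)\le(2Nd)^{C\Lambda^{10}}.
\]
Recall that $\Lambda=\lceil C_0(\alpha/\eps)^3\rceil$, and replace $\eps$ by $\eps/C$.
\end{proof}

\section{Important examples}

The following observation reduces \eqref{reg} to a condition on large quantiles.

\begin{lemma}\label{criterion}
Let $\alpha\ge1$. If $Q_i(\lambda r)\le\lambda^\alpha Q_i(r)$ for all $i$, $\lambda\ge1$ and $r\ge\alpha$, then \eqref{reg} holds.
\end{lemma}

\begin{proof}
For $r\ge\alpha$ we have $\bar Q_i(\lambda r)\le\E Q_i(\lambda(r+\mathcal E))\le\lambda^\alpha\bar Q_i(r)$. So $r(\log\bar Q_i)'(r)\le\alpha$ for almost every $r\ge\alpha$. For $r<\alpha$ this bound follows from \eqref{logder}.
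\end{proof}

\subsection{Case 1: log-concave tails}

Suppose that $U_i:[0,\infty)\to[0,\infty]$ is convex. Since $U_i(0)=0$, we have $U_i(x/\lambda)\le U_i(x)/\lambda$, and hence $Q_i(\lambda r)\le\lambda Q_i(r)$. Theorem~\ref{main} applies with $\alpha=1$. The running time $(2Nd)^{\eps^{-C}}$ is uniform over this class, which contains the Bernoulli, uniform, Gaussian and symmetric exponential laws. Different coordinates may have different laws.

\subsection{Case 2: log-convex tails}

If $\Pp\{|Y_i|\ge x\}=\exp(-(x/c_i)^\rho)$ with $0<\rho<1$, then $Q_i(r)=c_ir^{1/\rho}$ and we may take $\alpha=1/\rho$. More generally, suppose that $Q_i$ is convex and that $Q_i(2r)\le\alpha Q_i(r)$ for $r\ge1$. Then
\[
rQ_i'(r)\le Q_i(2r)-Q_i(r)\le\alpha Q_i(r)\qquad\text{for almost every }r\ge1,
\]
and Lemma~\ref{criterion} applies after integration.

\section{Applications}

We first remove the condition on the tails.

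\begin{proof}[Proof of Theorem~\ref{all}]
By Lemma~\ref{trunc}, used with $\eps/2$, we may replace $Y$ by $Y^L$ with $L=\lceil\log(8d/\eps)\rceil$. The quantiles and tail means of $Y^L_i$ are given by the subroutine for $Y_i$. Since $Q_i^L$ is constant on $[L,\infty)$, Lemma~\ref{criterion} gives \eqref{reg} for $Y^L$ with $\alpha=L$. Apply Theorem~\ref{main} with accuracy $\eps/2$.
\end{proof}

This covers symmetric stable laws of index greater than one, integrable symmetric Pareto laws, and signed selectors with arbitrarily small probabilities.

Theorem~\ref{main} also applies to norms of random sums. In the next statement $d$ may be as large as $k^2$, as for a matrix with independent entries, while the running time is exponential only in $k$.

\begin{theorem}
Let $A_1,\dots,A_d$ be rational $k\times k$ matrices, and let the $Y_i$ satisfy the assumptions of Theorem~\ref{main}. For $\eps\in(0,1/2)$, the expected operator norm $\E\|\sum_iY_iA_i\|$ can be computed deterministically within a factor $1\pm\eps$ in time $(2^kd)^{(\alpha/\eps)^C}$, up to a factor polynomial in the bit length of the matrices.
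\end{theorem}

\begin{proof}
Let $\mathcal N$ be the intersection of the Euclidean unit ball of $\R^k$ with the grid $h\Z^k$, where $1/h=\lceil4\sqrt k/\eps\rceil$. Then $|\mathcal N|\le(C/\eps)^k$, and every unit vector is within $\eps/4$ of $\mathcal N$. For every matrix $A$,
\[
(1-\eps/2)\|A\|\le\max_{x,y\in\mathcal N}\ip{Ax}y\le\|A\| .
\]
Apply Theorem~\ref{main} with accuracy $\eps/2$ to $T=\{(\ip{A_ix}y)_{i\le d}:x,y\in\mathcal N\}$.
\end{proof}

\begin{remark}
We have not optimized the exponents, and for Gaussian variables the algorithm of \cite{meka} is faster. Symmetry is needed in Lemma~\ref{jl}, although not in the comparison principle. We do not know whether the running time in Theorem~\ref{all} can be made polynomial for fixed $\eps$.
\end{remark}

\end{document}
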